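\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Generic Complexity of Exchange Methods]
{Bilevel Polynomial Programs and the Generic Complexity of Exchange Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nie, Wang and Ye accelerated the exchange method for simple bilevel polynomial
programs by imposing a Jacobian equation on the lower level variable.
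We determine how much this gains for generic data. Let $n$ be the number of
upper level variables and $\eps$ the tolerance. For $n\ge 3$, the method stops
after $O(\eps^{-n/4})$ iterations without optimality conditions, after
$O(\eps^{-(n-1)/4})$ with the Jacobian equation, and after
$O(\eps^{-(n-2)/4})$ with the KKT conditions. Each exponent is attained on an
open set of problems, however the grid points are chosen, and no local
optimality condition improves the last one. The count falls to
$O(\log(1/\eps))$ for the Jacobian equation if no lower level constraint is
weakly active at the solution, and for the KKT conditions if at most one is.
\end{abstract}

\maketitle

\section{Introduction}

The object of this paper is the {\it simple bilevel polynomial program} (SBPP)
\begin{equation}\label{P}
(P):\left\{
\begin{aligned}
F^*:=\min_{x\in\re^n,\,y\in\re^p}\ & F(x,y)\\
\text{s.t.}\quad & x\in X,\quad G(x,y)\ge 0,\quad y\in S(x),
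\end{aligned}\right.
\end{equation}
where $S(x)$ is the set of global minimizers of $f(x,\cdot)$ on
\[
Z:=\{z\in\re^p \mid g_1(z)\ge0,\ldots,g_{m_2}(z)\ge 0\}.
\]
Here $F$, $f$, $G=(G_1,\ldots,G_{m_1})$ and the $g_j$ are polynomials.
We always assume that $X$ is compact and semialgebraic, that $Z$ is nonempty
and compact, and that the linear independence constraint qualification (LICQ)
holds at every point of $Z$. Write $w=(x,y)$ and
\[
\mc U:=\{w\in X\times Z\mid G(w)\ge0\},\qquad v(x):=\min_{z\in Z}f(x,z),
\]
\[
H(w,z):=f(x,z)-f(x,y),\qquad \delta(w):=f(x,y)-v(x).
\]
The feasible set of $(P)$ is $\mc F=\{w\in\mc U\mid\delta(w)=0\}$.

\subsection{Background}

The condition $\delta(w)=0$ means that $H(w,z)\ge0$ for all $z\in Z$.
The exchange method of Blankenship and Falk \cite{BF} imposes these
inequalities on a finite grid, and adds a most violated one until
$\delta\le\eps$. Mitsos, Lemonidis and Barton \cite{MLB} built a global
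bilevel algorithm on this idea. Nie, Wang and Ye \cite{NWY} observed that the
plain method is very slow. They added the {\it Jacobian equation}
$\psi(x,y)=0$, a multiplier-free form of the Fritz John conditions, and found
a large speedup in experiments. They attributed it to the drop in dimension of
the relaxed feasible set. Later, Nie, Wang, Ye and Zhong \cite{NWYZ} used the
Karush--Kuhn--Tucker (KKT) conditions instead. The convergence theorems
of \cite{NWY,NWYZ} give no rate.

For general semi-infinite programs with $n$ variables, a packing argument
gives $O(\eps^{-n})$ iterations \cite{MB}. Turan, J\"aschke and Kannan
\cite{TJK} gave bounds of the same type for optimally chosen grids.
Still \cite{Still} bounded the discretization error in terms of the mesh size.
Seidel and K\"ufer \cite{SK} gave an example on which the exchange method is
only linearly convergent, and designed a quadratically convergent variant.
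Their analysis needs the extended Mangasarian--Fromovitz condition, which
always fails for $(P)$.

\subsection{From optimality conditions to iteration counts}

We ask how many iterations the Jacobian equation saves on a generic problem.
To compare it with the alternatives, let $J(y):=\{j\mid g_j(y)=0\}$ and
\begin{align*}
\Omega_0&:=\mc U,\\
\Omega_1&:=\Big\{w\in\mc U \,\Big|\, \nabla_zf(x,y)=\textstyle\sum_{j\in J(y)}
   \mu_j\nabla g_j(y)\text{ for some }\mu_j\in\re\Big\},\\
\Omega_2&:=\Big\{w\in\mc U \,\Big|\, \nabla_zf(x,y)=\textstyle\sum_{j\in J(y)}
   \mu_j\nabla g_j(y)\text{ for some }\mu_j\ge0\Big\},\\
\Omega_3&:=\operatorname{cl}\,\{w\in\mc U\mid y\text{ is a local minimizer of }
   f(x,\cdot)\text{ on }Z\}.
\end{align*}
These sets are compact and
$\Omega_0\supseteq\Omega_1\supseteq\Omega_2\supseteq\Omega_3\supseteq\mc F$.
By \cite[Lemma~2.1]{NWY}, the Jacobian equation describes the Fritz John points
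with multipliers of arbitrary sign. Under LICQ it therefore defines $\Omega_1$
inside $\mc U$. For any compact set $\Omega$ with
$\mc F\subseteq\Omega\subseteq\mc U$, the exchange method reads as follows.

\begin{alg}\label{alg}
Given $\eps\ge0$, set $Z_0:=\emptyset$ and $k:=0$.
\begin{itemize}
\item[{\it Step 1}] Compute a global minimizer $w^k=(x^k,y^k)$ of $F$ on
$\{w\in\Omega\mid H(w,z)\ge0\ \forall z\in Z_k\}$.
\item[{\it Step 2}] Compute $z^k\in S(x^k)$. If $\delta(w^k)\le\eps$, stop.
\item[{\it Step 3}] Set $Z_{k+1}:=Z_k\cup\{z^k\}$, increase $k$ by one, and
return to Step 1.
\end{itemize}
\end{alg}

Let $N_\Omega(\eps)$ be the number of iterations. All our bounds hold for every
choice of the minimizers. For a finite set $Y\subseteq Z$, let $F_\Omega(Y)$ be
the optimal value in Step~1 with $Y$ in place of $Z_k$. The error of the best
grid with $K$ points is
\[
E_\Omega(K):=\inf\{F^*-F_\Omega(Y)\mid Y\subseteq Z,\ |Y|\le K\}.
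\]
The next example shows that the dimension of $\Omega$ does not decide the rate.

\begin{exm}\label{ex:intro}
Let $X=[-1,1]^2$, $Z=[0,2]\times[-2,2]$, $f=\|z-x\|^2$ and
$F=2y_1-x_1+x_2^2$. On $\mc F$ we have $F=|x_1|+x_2^2$, so $F^*=0$.
Both $\mc F$ and $\Omega_1$ have dimension two. For $0<t\le1$, the point
$x=(t,\xi)$, $y=(0,\xi)$ lies in $\Omega_1$, with a negative multiplier.
It has $F=\xi^2-t$ and $\delta=t^2$. A grid point $z$ removes it only if
$\|z-x\|<t$. Removing all such points with $\xi^2\le t/2$ takes at least
a constant times $t^{-1/2}=\delta^{-1/4}$ grid points.
\end{exm}

\subsection{Contributions}

Fix $X$ and $Z$, and take $(F,f,G)$ generic, with $f$ of degree at least $n+3$
(see Section~\ref{sc:pre}). Then $(P)$ has a unique solution $(x^*,y^*)$ if it is
feasible. Two integers govern the rate. The first is the number $s$ of
{\it weakly active} lower level constraints at $y^*$, i.e., active ones with zero
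multiplier. The second is the rank $r$ of the derivative of $y^*$ with respect to
linear perturbations of $F$. We prove the following.

\begin{itemize}
\item If $s=0$, the Jacobian equation gives $O(\log(1/\eps))$ iterations, while
the plain method needs at least a constant times $\eps^{-r/4}$. If $s\ge1$ and
$r\ge1$, the Jacobian equation does not improve the order of the best grid
error, which is $K^{-2/r}$ with or without it. If also $S(x^*)=\{y^*\}$,
both methods take $\Theta(\eps^{-r/4})$ iterations (Theorem~\ref{thm:main}).

\item For $p\ge n\ge3$, the generic bounds for $N_\Omega(\eps)$ are those in
Table~\ref{tab}. Every power in the table is attained on an open set of data
(Theorem~\ref{thm:sharp}).

\item In particular, for the unit ball $Z$, adding the single inequality
$y^T\nabla_zf(x,y)\le0$ to the algorithm of \cite{NWY} lowers its generic
complexity from $\eps^{-(n-1)/4}$ to $\log(1/\eps)$. For a box, no local
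optimality condition has this effect.
\end{itemize}

\begin{table}[htb]
\caption{Generic iteration bounds for $p\ge n\ge3$, when $X$ has interior
points. A corner is a point of $Z$ with at least two active constraints.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
Condition on $y$ & $Z$ has no corner & $Z$ has a corner\\ \hline
none ($\Omega_0$) & $\eps^{-n/4}$ & $\eps^{-n/4}$\\ \hline
Jacobian equation ($\Omega_1$) & $\eps^{-(n-1)/4}$ & $\eps^{-(n-1)/4}$\\ \hline
KKT conditions ($\Omega_2$) & $\log(1/\eps)$ & $\eps^{-(n-2)/4}$\\ \hline
local minimality ($\Omega_3$) & $\log(1/\eps)$ & $\eps^{-(n-2)/4}$\\ \hline
\end{tabular}
\end{table}

Section~\ref{sc:pre} fixes the meaning of genericity. Section~\ref{sc:gen}
describes a generic SBPP near its solution. Section~\ref{sc:conv} proves the
rates, and Section~\ref{sc:ex} constructs the slow problems.
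Section~\ref{sc:con} compares the arguments with earlier ones and lists what
remains open.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
The space of polynomials in $z$ of degree at most $n+3$ is denoted by $\mc P$,
and carries a fixed norm. The letters $C$ and $\kappa$ stand for positive
constants that may change from line to line. They, and the constants in
$O(\cdot)$, depend on the problem but not on $\eps$, $K$ or the run of the
algorithm. A dot denotes the derivative with respect to $t$ at $t=0$.

\subsection{Generic data}

Let $\mc D$ be the vector space of all triples $a=(F,f,G)$ that satisfy fixed
degree bounds. We require the bound for $F$ to be at least $2$ and the bound for
$f$ to be at least $n+3$. A property is {\it generic} if it holds for all
$a\in\mc D$ with $\mc F\ne\emptyset$ outside a proper algebraic subset.

We use three standard facts \cite{BCR}. A semialgebraic set with empty interior
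lies in a proper algebraic subset. A semialgebraic set-valued map with nonempty
values has a semialgebraic selection. A semialgebraic map is $C^\infty$ outside a
proper algebraic subset. Thus, if a semialgebraic property is not generic, it
fails on a nonempty open set, on which witnesses of the failure can be chosen
smoothly.

Given a datum $(F,f,G)$ and $(c,\theta,\gamma)\in\re^{n+p}\times\mc P\times\re^{m_1}$,
we refer to
\[
\big(F+c^Tw,\ f+\theta(z),\ G+\gamma\big)
\]
as the datum $(c,\theta,\gamma)$. Its optimal value is $V(c,\theta,\gamma)$.
Trailing zero arguments are omitted. For $b\in\mc P$, the symbol $\partial_b$
denotes the derivative in the direction $(0,b,0)$.

\begin{lemma}\label{lem:finite}
Generically, $|S(x)|\le n+1$ for all $x\in X$.
\end{lemma}
\begin{proof}
Otherwise, on an open set of data we can smoothly choose $x\in X$ and distinct
points $z_1,\ldots,z_{n+2}\in S(x)$. Move along the line $(0,tb,0)$ with
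$b\in\mc P$. The function $t\mapsto f(x(0),z_i(t))$ is minimal at $0$, so
$\nabla_zf(x,z_i)^T\dot z_i=0$. The $n+2$ lower level values stay equal, hence
\begin{equation}\label{tie}
\nabla_xf(x,z_i)^T\dot x+b(z_i)\quad\text{is independent of } i .
\end{equation}
So all vectors $(b(z_i))_i$ lie in one subspace of dimension at most $n+1$.
This is false, since polynomials of degree $n+1$ interpolate arbitrary values at
$n+2$ points.
\end{proof}

\subsection{Smooth dependence on the data}\label{sc:smooth}

Every minimizer $w$ of $(P)$ satisfies $V(c)\le V(0)+c^Tw$. Where $V$ is
differentiable, the minimizer is therefore unique and equals $\nabla_cV$.
By Lemma~\ref{lem:finite} and the facts above, a generic datum has a
neighborhood in $\mc D$ on which the following hold.
\begin{itemize}
\item The value $V$ and the unique minimizer $w=(x,y)=\nabla_cV$ are $C^\infty$.
\item We have $S(x)=\{z_0,\ldots,z_q\}$, where $q\le n$, $z_0=y$, and the $z_i$
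are distinct. The $z_i$ and their KKT multipliers are $C^\infty$. Their active
sets and the supports of their multipliers are constant.
\item The ranks of $D_cw$ and of all $D_cz_i$ are constant.
\end{itemize}
Values at the given datum carry a star, as in $w^*$ and $z_i^*$. Let $J=J(y^*)$,
and let $J^+\subseteq J$ be the support of the multiplier at $y^*$. Define
\[
s:=|J\setminus J^+|,\qquad r_i:=\rank D_cz_i(0),\qquad r:=r_0,\qquad
R:=\max_{0\le i\le q}r_i .
\]
The matrix $A:=D_cw(0)=\nabla^2_cV(0)$ is symmetric. We denote its range by $T$.

\section{Generic simple bilevel polynomial programs}\label{sc:gen}

\subsection{The lower level program at the solution}

Consider a datum as in Section~\ref{sc:smooth}. Let $\chi$ be a polynomial of
degree at most $q$ with $\chi(y^*)=1$ and $\chi(z_i^*)=0$ for $i\ge1$.
Multiplying $\chi$ by affine functions vanishing at $y^*$, we see that a
polynomial in $\mc P$ can vanish on $S(x^*)$ and have any prescribed gradient
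at $y^*$.

\begin{lemma}\label{lem:fiber}
\begin{itemize}
\item[(i)] For all small $c\in T^\perp$, we have $w(c)=w^*$ and
$V(c)=F^*+c^Tw^*$.
\item[(ii)] Let $b\in\mc P$ satisfy $\partial_bV(c)=0$ for all small
$c\in T^\perp$. Then there is $\bar c$ such that $\dot w=0$ along the line
$(t\bar c,tb,0)$.
\item[(iii)] We have $r\le p-|J|\le p-s$ and $R\le\min\{n-s-q,\,p\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The set of $c$ for which $w^*$ minimizes $F+c^Tw$ on $\mc F$ is convex.
Near $0$ it is the fiber $\{c\mid w(c)=w^*\}$. By the constant rank theorem, this
fiber is a manifold with tangent space $\ker A=T^\perp$ at $0$. A convex set
whose tangent cone at $0$ is a subspace contains a neighborhood of $0$ in that
subspace.

(ii) The vector $\partial_bw(0)=\nabla_c\partial_bV(0)$ is orthogonal to
$T^\perp$. So it equals $-A\bar c$ for some $\bar c$.

(iii) The bound on $r$ holds because $g_j(y(c))=0$ for $j\in J$, and $R\le p$ is
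clear. By (i), each $z_i(c)$ is constant for small $c\in T^\perp$, so
$R\le\dim T$. Choose a subspace $\mc B\subseteq\mc P$ on which
$b\mapsto\big(\nabla b(y^*),(b(z_i^*)-b(y^*))_{i\ge1}\big)$ is an isomorphism
onto $\re^{p+q}$. For small $(c,\theta)$ we have
\begin{equation}\label{kkt}
\nabla_zf(x,y)+\nabla\theta(y)=\sum_{j\in J^+}\mu_j\nabla g_j(y),
\qquad g_j(y)=0\quad(j\in J).
\end{equation}
Thus $(c,\theta)\mapsto(x,y,\mu)$ maps a neighborhood of $0$ in
$\re^{n+p}\times\mc B$ into a manifold of dimension $n+(p-|J|)+|J^+|=n+p-s$.
Let $(c,b)$ be in the kernel of its derivative at $0$. Then \eqref{kkt} gives
$\nabla b(y^*)=0$, and the computation \eqref{tie} gives $b(z_i^*)=b(y^*)$.
So $b=0$ and $c\in T^\perp$. The rank of the derivative is therefore at least
$p+q+\dim T$, and $\dim T\le n-s-q$ follows.
\end{proof}

\begin{prop}\label{prop:gen}
A generic datum has the following properties.
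\begin{itemize}
\item[(i)] There is $\kappa>0$ such that, for all nearby data and their
solutions $(x,y)$,
\begin{equation}\label{growth}
f(x,z)-v(x)\ge\kappa\,\dist(z,S(x))^2\qquad\forall z\in Z .
\end{equation}
\item[(ii)] Let $\Lambda$ be $\re^p$ or $\spn\{\nabla g_j(y^*)\mid j\in J\}$.
If $\dim\Lambda>|J^+|$, then some $b\in\mc P$ vanishes on $S(x^*)$ and satisfies
$\nabla b(y^*)\in\Lambda$ and $\partial_bV(0)<0$.
\end{itemize}
\end{prop}
\begin{proof}
(i) Put $\ell_j(z):=\nabla g_j(y^*)^T(z-y^*)$ and
$\sigma(z):=\|z-y^*\|^2+\sum_{j\in J}|\ell_j(z)|$. Call $b\in\mc P$ {\it flat} if
it vanishes on $S(x^*)$ and $b(z)=o(\sigma(z))$ as $z\to y^*$. We first show
that Lemma~\ref{lem:fiber}(ii) applies to every flat $b$.

For $j\in J$ we have $\ell_j\ge-C\|z-y^*\|^2$ on $Z$. So for large $L$ the
polynomial $\tilde\sigma:=\sum_{j\in J}\ell_j+L\|z-y^*\|^2$ satisfies
$\tilde\sigma\ge\sigma$ on $Z$. For $\eta>0$, the polynomial
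$\theta:=\pm b+\eta\tilde\sigma$ vanishes at $y^*$ and is nonnegative on a
neighborhood of $S(x^*)$ in $Z$. By compactness, $y^*$ minimizes
$f(x^*,\cdot)+t\theta$ on $Z$ for small $t>0$. Hence, for small $c\in T^\perp$,
\[
V(c,t\theta)\le F^*+c^Tw^*=V(c).
\]
Letting $t\to0$ and then $\eta\to0$ gives $\partial_bV(c)=0$, as required.

Now suppose that local quadratic growth fails at some $z_i$ on an open set of
data. Let $I$ be the active set at $z_i$, and $I^+$ the support of the multiplier.
By LICQ, the functions $u_j=g_j$ $(j\in I)$ and some of the coordinates of $z$
form a chart $u$ near $z_i^*$. Let $\varphi(u)$ be the lower level objective at
the optimal $x$ in this chart, and let $Q$ be its Hessian form at $z_i$.
The critical cone
\[
\mc C:=\{e\mid e_j=0\ (j\in I^+),\ e_j\ge0\ (j\in I\setminus I^+)\}
\]
is locally independent of the datum. The form $Q$ is nonnegative on $\mc C$, and
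positivity on $\mc C\setminus\{0\}$ would imply quadratic growth. After shrinking
the open set, we can therefore choose smoothly a unit vector $e\in\mc C$ with
$Q(e,e)=0$. Take any datum in this set as the base datum. For flat $b$, we
differentiate along the line given by Lemma~\ref{lem:fiber}(ii). Since
$\dot x=0$, we have $\dot\varphi=b$. Derivatives of $b$ below are taken in the
chart.

\smallskip\noindent{\it Case I: $i\ge1$.}
Differentiating $\nabla\varphi(u)=\mu$ at the point $z_i$ gives
\[
Q(e,\dot u)+Db(z_i^*)e=e^T\dot\mu=0,
\]
because $\mu$ is supported on $I^+$. Since $\dot u_j=0$ for $j\in I$, the line
$e+\re\dot u$ lies in $\mc C$, and so $Q(e,\dot u)=0$. Thus $Db(z_i^*)e=0$ for
every flat $b$. Take $b=\ell^3\ell'\chi'$, where $\ell,\ell'$ are affine with
$\ell(y^*)=\ell'(z_i^*)=0$ and $\ell(z_i^*)=D\ell'(z_i^*)e=1$, and $\chi'$ has
degree at most $q-1$, equals $1$ at $z_i^*$, and vanishes at $z_l^*$ for
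$l\notin\{0,i\}$. This $b$ has degree at most $n+3$, is flat, and has
$Db(z_i^*)e=1$, a contradiction.

\smallskip\noindent{\it Case II: $i=0$.}
Now $\dot u=0$ as well. The base form $Q$ is nonnegative along the curve $e(t)$
and vanishes at $e(0)$, so $Q(e,\dot e)=0$. Differentiating $Q(e,e)=0$ along the
line then gives $D^2b(y^*)(e,e)=0$. The flat polynomials $b=\ell_j^2\chi$ show
that $e_j=0$ for all $j\in J$. This holds at every datum in the open set.

Restrict $\varphi$ to the face $\{u_j=0\ (j\in J)\}$, where it has an
unconstrained local minimum at $y$. Its Hessian $Q'$ is positive semidefinite, so
$Q'e=0$. The cubic form $D^3\varphi$ vanishes on $\ker Q'$, and by polarization
so does the trilinear form. Take $b=\ell^3\chi$, where $\ell$ is affine with
$\ell(y^*)=0$ and $D\ell(y^*)e=1$. Then $\dot Q'=0$, so differentiating $Q'e=0$
gives $\dot e\in\ker Q'$. Differentiating $D^3\varphi(e,e,e)=0$ gives the
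contradiction
\[
0=D^3b(y^*)(e,e,e)+3D^3\varphi(e,e,\dot e)=6 .
\]

So generically, quadratic growth holds near every $z_i$, and by compactness
\eqref{growth} holds with some $\kappa>0$. The largest admissible $\kappa\le1$ is
a semialgebraic function of the datum. It is generically continuous, which gives
the uniformity.

(ii) Suppose the property fails on an open set. Choose $b\in\mc P$ vanishing on
$S(x^*)$ with
$\nabla b(y^*)\in\Lambda\setminus\spn\{\nabla g_j(y^*)\mid j\in J^+\}$.
For small $c\in T^\perp$, the datum $(c,0,0)$ has the same solution and the same
lower level program. Failure for both $b$ and $-b$ gives $\partial_bV(c)=0$.
Differentiating \eqref{kkt} along the line of Lemma~\ref{lem:fiber}(ii), we get
$\nabla b(y^*)=\sum_{j\in J^+}\dot\mu_j\nabla g_j(y^*)$, a contradiction.
\end{proof}

We call a datum {\it regular} if it has the properties in Lemma~\ref{lem:finite},
Section~\ref{sc:smooth} and Proposition~\ref{prop:gen}. Generic data are regular.

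\subsection{Localization of the iterates}

Fix a regular datum. Let $B_i$ be the closed ball of radius $\varrho>0$ about
$z_i^*$, where distinct centers are more than $4\varrho$ apart. Let $S_i(x)$ be
the set of minimizers of $f(x,\cdot)$ on $Z\cap B_i$. As $x\to x^*$, the set
$S_i(x)$ shrinks to $z_i^*$. So for $x$ near $x^*$ it consists of KKT points of
the lower level program, and $S(x)\subseteq\bigcup_iS_i(x)$. For $w\in\mc U$ near
$w^*$, define
\[
\delta_0(w):=f(x,y)-\min_{z\in Z\cap B_0}f(x,z).
\]
Then $0\le\delta_0\le\delta$. We measure the distance from the solution by
\[
\rho(w):=\|w-w^*\|^2+\dist(w-w^*,T).
\]
Let $c(w):=A^\dagger(w-w^*)$, where $A^\dagger$ is the pseudoinverse.
Since $AA^\dagger$ is the orthogonal projector onto $T$, Taylor's formula gives
\begin{equation}\label{proj}
\|c(w)\|\le C\sqrt{\rho(w)},\qquad \|w-w(c(w))\|\le C\rho(w).
\end{equation}
In the next estimate, only the local gap $\delta_0$ appears under the square
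root. This is what separates the polynomial rates from the logarithmic ones.

\begin{prop}\label{prop:loc}
For all $w\in\mc U$ near $w^*$ with $F(w)\le F^*$,
\begin{equation}\label{key}
F^*-F(w)\le C\rho(w),\qquad \rho(w)\le C\big(\sqrt{\delta_0(w)}+\delta(w)\big).
\end{equation}
\end{prop}
\begin{proof}
The first inequality follows from \eqref{proj}, since $w(c(w))\in\mc F$.
Put $t:=\sqrt{\delta_0(w)}+\delta(w)$, which tends to $0$ as $w\to w^*$, and
$F_c(w):=F(w)+c^Tw$. We claim that
\begin{equation}\label{tilt}
F_c(w)\ge V(c)-Ct
\end{equation}
for all $c$ in a fixed ball about $0$. If $t=0$, then $w\in\mc F$ and this is
clear. Let $t>0$. With $\lambda(c):=\nabla_\gamma V(c)$, smoothness of $V$ gives
$\eta_0,C_1>0$ such that
\begin{equation}\label{Vlow}
V(c,\theta,\gamma)\ge V(c)+\lambda(c)^T\gamma-C_1\|\gamma\|^2-C_1\|\theta\|
\end{equation}
whenever $\|c\|,\|\theta\|,\|\gamma\|\le\eta_0$. Define
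\[
\gamma(z):=G(x,y)-G(x,z),\qquad
\Phi(z):=F_c(x,z)-\lambda(c)^T\gamma(z)+C_1\|\gamma(z)\|^2,
\]
\[
\pi(z):=\nabla\Phi(y)^T(z-y)+L\|z-y\|^2 .
\]
Choose $\eta\in(0,\varrho/2)$ so that $\|\gamma(z)\|\le\eta_0$ for
$\|z-y\|\le\eta$. Then choose $L$ so large that $\Phi\le F_c(w)+\pi$ on $Z$, and
$\pi(z)\ge2$ for $\|z-y\|\ge\eta$. Both choices can be made independently of $c$
and $w$.

Let $y'$ minimize $f(x,\cdot)+t\pi$ on $Z$. Since $\pi(y)=0$,
\[
t\pi(y')\le f(x,y)-f(x,y')\le\delta(w)\le t .
\]
So $\|y'-y\|<\eta$, and $y'\in B_0$. The middle term is then at most
$\delta_0(w)\le t^2$, which gives $\pi(y')\le t$. The point $(x,y')$ is feasible
for the datum $(c,t\pi,\gamma(y'))$. By \eqref{Vlow},
\[
V(c)-C_1t\|\pi\|\le\Phi(y')\le F_c(w)+t .
\]
This proves \eqref{tilt}.

Let $\Delta:=w-w^*$, and let $\Delta'$ be its projection onto $T^\perp$.
From \eqref{tilt} and $F(w)\le F^*$ we get
\[
-c^T\Delta\le Ct+\big(F^*+c^Tw^*-V(c)\big).
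\]
The bracket is at most $C\|c\|^2$. It vanishes for small $c\in T^\perp$, by
Lemma~\ref{lem:fiber}(i). For a small fixed $\kappa$, the choice
$c=-\kappa\Delta$ gives $\|\Delta\|^2\le Ct$. If $\Delta'\ne0$, the choice
$c=-\kappa\Delta'/\|\Delta'\|$ gives $\|\Delta'\|\le Ct$.
\end{proof}

\section{Convergence analysis}\label{sc:conv}

\begin{theorem}\label{thm:main}
Let the datum be regular, and let $\Omega$ be a compact set with
$\mc F\subseteq\Omega\subseteq\mc U$. The following hold as $\eps\to0$ and
$K\to\infty$.
\begin{itemize}
\item[(i)] We have $N_\Omega(\eps)=O(\eps^{-R/4}+\log(1/\eps))$. Moreover,
$E_\Omega(K)=O(K^{-2/r})$ if $r\ge1$, and $E_\Omega(K)=O(e^{-\kappa K})$ if $r=0$.
\item[(ii)] Assume that $\Omega\subseteq\Omega_1$ and $s=0$, or that
$\Omega\subseteq\Omega_2$ and $s\le1$. Then
\[
N_\Omega(\eps)=O(\log(1/\eps)),\qquad E_\Omega(K)=O(e^{-\kappa K}).
\]
If also $S(x^*)=\{y^*\}$, then Algorithm~\ref{alg} terminates for $\eps=0$.
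\item[(iii)] Assume that $\Omega=\Omega_0$, or that $\Omega=\Omega_1$ and
$s\ge1$. If $r\ge1$, then
\[
N_\Omega(\eps)\ge\kappa\,\eps^{-r/4},\qquad E_\Omega(K)\ge\kappa\,K^{-2/r}.
\]
\end{itemize}
\end{theorem}

In case (iii) we thus have $E_\Omega(K)=\Theta(K^{-2/r})$. We also have
$N_\Omega(\eps)=\Theta(\eps^{-r/4})$ whenever $R=r$, for instance when
$S(x^*)=\{y^*\}$.

\subsection{Upper bounds}

In this subsection, Step~3 may add further points of $Z$ besides $z^k$.
The {\it depth} of a point $z$ added in iteration $k$ is $-H(w^k,z)$.
Thus $z^k$ has depth $\delta(w^k)$.

\begin{lemma}\label{lem:count}
Fix $\eta>0$ and $i\in\{0,\ldots,q\}$. The following bounds are uniform in small
$h>0$.
\begin{itemize}
\item[(a)] Only $O(1)$ iterations have $\delta(w^k)\ge\eta$. Only $O(1)$ iterates
lie outside a given neighborhood of $w^*$.
\item[(b)] Only $O(1)$ iterations with $\rho(w^k)\le h$ add a point of $S_i(x^k)$
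of depth at least $\eta h$.
\item[(c)] Only $O(h^{-r_i/2})$ iterations with $\rho(w^k)\le h$ add a point of
$S_i(x^k)$ of depth at least $\eta h^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose iteration $k$ adds a KKT point $z$ of $f(x^k,\cdot)$ of depth at least
$\tau>0$. Let $z'\in Z_k$ satisfy $J(z')=J(z)$. The Lagrangian at $z$ is
stationary at $z$ and agrees with $f(x^k,\cdot)$ at both $z$ and $z'$.
Multipliers are uniformly bounded, by LICQ and compactness. Since
$H(w^k,z')\ge0$,
\[
\tau\le f(x^k,y^k)-f(x^k,z)\le f(x^k,z')-f(x^k,z)\le C\|z'-z\|^2 .
\]
Consequently there is $\kappa>0$ with this property: for each ball of radius
$\kappa\sqrt\tau$, at most $2^{m_2}$ iterations add a KKT point of depth at least
$\tau$ in that ball.

Covering $Z$ by such balls proves the first part of (a). The second part follows,
because $F(w^k)\le F^*$ and the compact sets
$\{w\in\mc U\mid F(w)\le F^*,\ \delta(w)\le\eta\}$ shrink to $\{w^*\}$ as
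$\eta\to0$.

Now let $\rho(w)\le h$, $z\in S_i(x)$ and $c=c(w)$. The point of $S(x(c))$ nearest
to $z$ is $z_i(c)$, and $f(x,z)\le f(x,z_i(c))$. By \eqref{growth},
\begin{align*}
\kappa\|z-z_i(c)\|^2
&\le\big[f(x(c),z)-f(x(c),z_i(c))\big]-\big[f(x,z)-f(x,z_i(c))\big]\\
&\le C\|x-x(c)\|\,\|z-z_i(c)\| .
\end{align*}
By \eqref{proj}, the point $z$ therefore lies in
\[
\Gamma_i(h):=\{z\mid \|z-z_i(c)\|\le Ch\text{ for some }\|c\|\le C\sqrt h\}.
\]
This set has diameter $O(\sqrt h)$, so the case $\tau=\eta h$ gives (b). By the
constant rank theorem, $c\mapsto z_i(c)$ factors smoothly through $\re^{r_i}$
near $0$. Hence $\Gamma_i(h)$ is covered by $O(h^{-r_i/2})$ balls of radius
$\kappa\sqrt\eta\,h$, and the case $\tau=\eta h^2$ gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
By Lemma~\ref{lem:count}(a), it suffices to count iterates in a small
neighborhood of $w^*$.

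(i) If $\delta(w^k)\in(\tau/2,\tau]$, then $\rho(w^k)\le C\sqrt\tau$ by
\eqref{key}. Lemma~\ref{lem:count}(c), with $h=C\sqrt\tau$ and all $i$, allows
$O(\tau^{-R/4})$ such iterations. Summing over the values $\tau=2^{-l}\ge\eps$
bounds $N_\Omega(\eps)$.

To bound $E_\Omega$, run the algorithm with $\eps=0$, and add a point of
$S_0(x^k)$ as well whenever $w^k$ is near $w^*$. This point has depth
$\delta_0(w^k)$. If $\rho(w^k)\in(h/2,h]$, then \eqref{key} gives
$\delta(w^k)\ge\kappa h$ or $\delta_0(w^k)\ge\kappa h^2$. By (b), and by (c) with
$i=0$, there are $O(h^{-r/2})$ such iterations. Summing dyadically, we find
$k=O(h^{-r/2}+\log(1/h))$ such that $\rho(w^k)\le h$ or $w^k\in\mc F$. In both
cases $F^*-F_\Omega(Z_k)\le Ch$. Since $|Z_k|\le2k$, the bounds on $E_\Omega$
follow.

(ii) We show that $\delta_0(w)=0$ for all $w\in\Omega$ near $w^*$. By LICQ, the
multiplier of a point of $\Omega_1$ near $w^*$ is close to the multiplier at
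$w^*$. If $s=0$, it is therefore nonnegative. So in both cases $y$ is a KKT point
of $f(x,\cdot)$.

By \eqref{growth} and LICQ, the Hessian of the Lagrangian at $y^*$ is positive on
the nonzero vectors of the critical cone. Since $s\le1$, this cone and its
negative together fill the subspace $\{e\mid\nabla g_j(y^*)^Te=0\ (j\in J^+)\}$.
So the strong second order sufficient condition holds. Under this condition and
LICQ, the KKT system of $f(x,\cdot)$ has exactly one solution near the KKT pair at
$y^*$, for all $x$ near $x^*$ \cite[Theorems~2.1 and~4.1]{Rob}. The points of
$S_0(x)$ also give such solutions. Hence $S_0(x)=\{y\}$ and $\delta_0(w)=0$.

Now \eqref{key} gives $\rho(w^k)\le C\delta(w^k)$. By Lemma~\ref{lem:count}(b),
only $O(1)$ iterations have $\delta(w^k)\in(\tau/2,\tau]$. Thus
$N_\Omega(\eps)=O(\log(1/\eps))$. At termination $F^*-F(w^k)\le C\eps$, which
gives the bound on $E_\Omega$. If $S(x^*)=\{y^*\}$, then $\delta=\delta_0$ near
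$w^*$, and the algorithm stops at the first iterate near $w^*$.
\end{proof}

\subsection{Lower bounds}

The next lemma isolates the mechanism of Example~\ref{ex:intro}.

\begin{lemma}\label{lem:escape}
Let the datum be regular and let $m\ge1$. Suppose that, for all small
$\xi\in\re^m$ and $t>0$, we are given $\hat w(\xi,t)\in\Omega$ and
$\zeta(\xi)\in\re^p$, where $\zeta$ is a smooth immersion, such that
\begin{gather}
F(\hat w(\xi,t))\le F^*+C\|\xi\|^2-\kappa t,\label{esc1}\\
z\in Z,\ H(\hat w(\xi,t),z)<0\quad\Longrightarrow\quad
\|z-\zeta(\xi)\|\le Ct.\label{esc2}
\end{gather}
Then $E_\Omega(K)\ge\kappa'K^{-2/m}$ and $N_\Omega(\eps)\ge\kappa'\eps^{-m/4}$
for some $\kappa'>0$, all $K\ge1$ and all small $\eps>0$.
\end{lemma}
\begin{proof}
Let $Y\subseteq Z$ and $|Y|\le K$. The ball $C\|\xi\|^2\le\kappa t/2$ has volume
$\kappa_1t^{m/2}$ with $\kappa_1>0$. By \eqref{esc2}, each $z\in Y$ cuts off
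$\hat w(\xi,t)$ only for $\xi$ in a set of diameter $O(t)$. These sets have total
volume at most $C_2Kt^m$. Take $t=\kappa_2K^{-2/m}$ with a small constant
$\kappa_2$. Then some $\xi$ in the ball is not cut off, and \eqref{esc1} gives
$F_\Omega(Y)\le F^*-\kappa t/2$. This is the bound on $E_\Omega$.

Let $w^k$ be the last iterate. For small $\eps$ it is near $w^*$, and
$|Z_k|\le N_\Omega(\eps)$. By \eqref{key},
\[
E_\Omega(N_\Omega(\eps))\le F^*-F(w^k)\le C\sqrt\eps .
\]
The bound on $N_\Omega$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
For $y$ near $y^*$, let $\Lambda(y):=\re^p$ if $\Omega=\Omega_0$, and
$\Lambda(y):=\spn\{\nabla g_j(y)\mid j\in J\}$ if $\Omega=\Omega_1$. Then
$\dim\Lambda(y^*)>|J^+|$. In the first case this holds because $|J|\le p-r$, and in
the second because $s\ge1$. Take $b$ from Proposition~\ref{prop:gen}(ii) and
subtract a small positive multiple of $\|z-y^*\|^2$. The new polynomial $b$
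satisfies
\[
b(y^*)=0,\qquad b(z_i^*)<0\ \ (i\ge1),\qquad\nabla b(y^*)\in\Lambda(y^*),\qquad
\partial_bV(0)<0 .
\]
Let $\Pi(y)$ be the orthogonal projector onto $\Lambda(y)^\perp$, and put
\[
b_y(z):=b(z)-z^T\Pi(y)\nabla b(y).
\]
Then $b_{y^*}=b$ and $\nabla b_y(y)\in\Lambda(y)$. By the implicit function
theorem, the equation $\hat y=y(c,tb_{\hat y})$ has a smooth solution
$\hat y(c,t)$ near $(c,t)=0$, and $\hat y=y(c)+O(t)$. Let
$\theta:=tb_{\hat y}$ and $\hat w=(\hat x,\hat y):=w(c,\theta)$. This point lies
in $\mc U$. By \eqref{kkt}, $\nabla_zf(\hat w)\in\Lambda(\hat y)$, and
$J(\hat y)=J$. So $\hat w\in\Omega$.

Since $\theta=tb+O(t\|c\|+t^2)$, Taylor's formula gives
\[
F(\hat w)=V(c,\theta)-c^T\nabla_cV(c,\theta)
=F^*+t\,\partial_bV(0)+O(\|c\|^2+t^2).
\]
Next, \eqref{growth} for the datum $(c,\theta,0)$ gives, for all $z\in Z$,
\[
H(\hat w,z)\ge\kappa\min_i\|z-z_i(c,\theta)\|^2
-t\big(b_{\hat y}(z)-b_{\hat y}(\hat y)\big).
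\]
Suppose $H(\hat w,z)<0$. Then $z$ is within $O(\sqrt t)$ of the nearest
$z_i(c,\theta)$, and $b_{\hat y}(z)>b_{\hat y}(\hat y)$. For small $(c,t)$ this
excludes $i\ge1$. So $\kappa\|z-\hat y\|^2\le Ct\|z-\hat y\|$, and hence
$\|z-y(c)\|\le Ct$.

Finally, let $\xi=c$ range over an $r$-dimensional subspace on which $D_cy(0)$ is
injective, and put $\zeta(\xi):=y(\xi)$. Lemma~\ref{lem:escape} applies with $m=r$.
\end{proof}

\begin{remark}
The algorithm in \cite{NWY} computes all minimizers in Step~1, and adds $S(x)$ for
each of them. Our upper bounds apply to it unchanged, since extra grid points were
allowed. Each lower level subproblem contributes at most $n+1$ points, by
Lemma~\ref{lem:finite}. So our lower bounds apply to the number of subproblems that
it solves.
\end{remark}

\section{Examples with the slowest rates}\label{sc:ex}

Theorem~\ref{thm:main} leaves open which rates occur on open sets of data, and
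whether stronger conditions than $\Omega_1$ avoid them. We now settle both points.
Put $d:=\min\{n,p\}$.

\begin{theorem}\label{thm:sharp}
Let $\nu\in\{0,1,2\}$.
\begin{itemize}
\item[(i)] Generically, $N_{\Omega_\nu}(\eps)=O(\eps^{-(n-\nu)/4}+\log(1/\eps))$.
Here $n$ can be replaced by $d$ if $\nu=0$ or $p\ge n-1$. If $d>\nu$, then
generically $E_{\Omega_\nu}(K)=O(K^{-2/(d-\nu)})$. If $Z$ has no corner, then
generically $N_{\Omega_2}(\eps)=O(\log(1/\eps))$. The bounds for $\Omega_2$ also
hold for $\Omega_3$.
\item[(ii)] Let $d>\nu$ and let $X$ have interior points. If $\nu=2$, assume that
$Z$ has a corner. Then for each datum in some nonempty open subset of $\mc D$,
\[
N_{\Omega_\nu}(\eps)\ge\kappa\,\eps^{-(d-\nu)/4},\qquad
E_{\Omega_\nu}(K)\ge\kappa\,K^{-2/(d-\nu)}
\]
for small $\eps$ and all $K\ge1$. For $\nu=2$, these bounds hold for every compact
$\Omega$ with $\Omega_3\subseteq\Omega\subseteq\mc U$.
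\end{itemize}
\end{theorem}

\begin{proof}
(i) If $s<\nu$, Theorem~\ref{thm:main}(ii) applies. This is always so for $\nu=2$
when $Z$ has no corner. If $s\ge\nu$, Lemma~\ref{lem:fiber}(iii) gives $r\le d-\nu$
and $R\le\min\{n-\nu-q,p\}$. When $p\ge n-1$, this implies $R\le d-\nu$, because
$R=r$ for $q=0$. Now apply Theorem~\ref{thm:main}(i).

(ii) By LICQ and compactness, $Z$ has a point with exactly $\nu$ active
constraints. Affine changes of $x$ and of $z$ preserve $\mc D$. So we may assume
that $0\in\operatorname{int}X$, $0\in Z$, $J(0)=\{1,\ldots,\nu\}$, and
$g_j(z)=z_j+O(\|z\|^2)$ for $j\le\nu$. In this proof, subscripts denote
coordinates.

\smallskip\noindent{\it The lower level program.}
Let $Q$ be the identity matrix, except that $Q_{12}=Q_{21}=2$ when $\nu=2$. Then
$e^TQe\ge\|e\|^2$ on $\re_+^\nu\times\re^{p-\nu}$. Put
\[
f^\circ(x,z):=\tfrac12z^TQz+L\|z\|^4-\sum_{j\le d}x_jz_j,\qquad
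G^\circ:=(1,\ldots,1).
\]
On $Z$ we have $z^TQz\ge\|z\|^2-C\|z\|^3$. Choose $L$ so that
$f^\circ(0,z)\ge\|z\|^2/4$ on $Z$.

Let $(f,G)$ be close to $(f^\circ,G^\circ)$. Write $\varphi(x,u)$ for $f$ in the
chart $u=(g_1,\ldots,g_\nu,z_{\nu+1},\ldots,z_p)$. Near the origin,
$\nabla_u^2\varphi$ is as close to $Q$ as we wish. Consider the equations
$\partial\varphi/\partial u_j=0$ $(j>\nu)$ and the functions
\[
\alpha:=(u_j)_{j\le\nu},\qquad
\mu:=(\partial\varphi/\partial u_j)_{j\le\nu},\qquad
\beta:=(x_j)_{j>\nu}.
\]
For $f=f^\circ$, to first order at the origin, the equations read $u_j=x_j$
$(\nu<j\le d)$ and $u_j=0$ $(j>d)$, while $\mu_j=(Qu)_j-x_j$. By the implicit
function theorem, the solutions near $0$ form a manifold with coordinates
$(\alpha,\mu,\beta)$. We write its points as $W(\alpha,\mu,\beta)\in\re^{n+p}$.
The map $W$ is defined on a fixed neighborhood of $0$ and depends smoothly on $f$.
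Every feasible point near $0$ has this form, with $\alpha,\mu\ge0$ and
$\alpha_j\mu_j=0$.

At $(\bar x,\bar y)=W(0,0,\beta)$ with $\beta$ small, we have
\begin{equation}\label{spine}
\nabla_zf(\bar x,\bar y)=0,\qquad
f(\bar x,z)-f(\bar x,\bar y)\ge\kappa\|z-\bar y\|^2\quad\forall z\in Z .
\end{equation}
For $z$ near $0$, the inequality follows from Taylor's formula in the chart.
For the other $z$, it follows from $f^\circ(0,z)\ge\|z\|^2/4$ by continuity.
So these points are feasible.

For $\nu=2$, we claim that every feasible point near $0$ satisfies
\begin{equation}\label{cone}
\alpha_1+\alpha_2\le\tfrac32(\mu_1+\mu_2).
\end{equation}
Indeed, $e^TQe=-2$ for $e=(1,-1,0,\ldots,0)$, so $\alpha_1$ and $\alpha_2$ cannot
both be positive. Suppose $\alpha=(t,0)$ with $t>0$; the other case is symmetric.
Replace $(u_1,u_2)$ by $(0,t)$ and keep the other variables fixed. This changes
$\varphi$ by at most $\mu_2t-\frac23t^2$. Optimality gives $\mu_2\ge\frac23t$,
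which proves \eqref{cone}.

\smallskip\noindent{\it The upper level objective.}
Define a linear form $F_1$ by the following table. Its last column is the
differential of $F_1\circ W$ at $0$, for $f=f^\circ$.
\[
\begin{array}{c|c|c}
\nu&F_1(x,y)&\text{differential}\\ \hline
0&y_1-x_1&0\\
1&2y_1-x_1&\alpha_1+\mu_1\\
2&5(y_1+y_2)-2(x_1+x_2)&2(\mu_1+\mu_2)-(\alpha_1+\alpha_2)
\end{array}
\]
Let $\nabla F$ be close to $\nabla F_1$ near $0$. The mean value theorem, together
with \eqref{cone} when $\nu=2$, shows that feasible points near $0$ satisfy
\begin{equation}\label{reduce}
F(W(\alpha,\mu,\beta))\ge F(W(0,0,\beta)).
\end{equation}
For the datum $(F_1,f^\circ,G^\circ)$, the right side is at least
$-C\|\beta\|^2\ge-C\|x\|^2$. Since $S(0)=\{0\}$, feasible points with small $x$
are near $0$. By compactness, $F_1\ge-C\|x\|^2$ on the whole feasible set.
Put $F^\circ:=F_1+(C+1)\|x\|^2$. Then $0$ is the only solution for
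$(F^\circ,f^\circ,G^\circ)$.

Take $(F,f,G)$ close to $(F^\circ,f^\circ,G^\circ)$ and outside the exceptional
algebraic set, so that it is regular. Such data form a nonempty open set. The
solution is near $0$, because $W(0,0,0)$ stays feasible and feasibility is
preserved in the limit. By \eqref{spine} and \eqref{reduce}, the value $F^*$ is
attained at a point $W(0,0,\beta^*)$, and $\beta^*$ is an unconstrained local
minimizer of $F(W(0,0,\cdot))$. Put $\beta:=\beta^*+(\xi,0)$ with
$\xi\in\re^{d-\nu}$. Then
\[
F(W(0,0,\beta))\le F^*+C\|\xi\|^2 .
\]
The $y$-part $\zeta(\xi)$ of $W(0,0,\beta)$ is an immersion, by the first order
equations above.

\smallskip\noindent{\it The points that survive the cuts.}
For small $t>0$ define
\[
\hat w(\xi,t):=\begin{cases}
W(0,0,\beta)\text{ with $y_1$ decreased by }t,&\nu=0,\\
W(0,-t,\beta),&\nu=1,\\
W\big((t,0),(0,t/4),\beta\big),&\nu=2.
\end{cases}
\]
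The first point lies in $\Omega_0$ and the second in $\Omega_1$. The third is a
KKT point whose only active constraint is $u_2\ge0$, with a positive multiplier.
On $\{u_2=0\}$ the Hessian of $\varphi$ is close to the identity. So its $y$-part
is a strict local minimizer, and the point lies in $\Omega_3$.

By the table, the derivative of $F(\hat w(\xi,t))$ in $t$ is close to $-1$, $-1$
and $-1/2$, respectively. This gives \eqref{esc1}. Since $\hat w(\xi,t)$ is within
$Ct$ of $W(0,0,\beta)$, \eqref{spine} gives
\[
H(\hat w(\xi,t),z)\ge\kappa\|z-\zeta(\xi)\|^2-Ct\|z-\zeta(\xi)\|-Ct^2
\qquad\forall z\in Z .
\]
This gives \eqref{esc2}. Lemma~\ref{lem:escape} with $m=d-\nu$ completes the proof.
\end{proof}

\begin{exm}
Let $Z$ be the unit ball, as in one family of random tests in \cite{NWY}.
Let $p\ge n\ge2$, and let $X$ have interior points. With the Jacobian equation,
the method takes $\Theta(\eps^{-(n-1)/4})$ iterations on an open set of data.
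On the other hand,
\[
\Omega_2=\{w\in\Omega_1\mid y^T\nabla_zf(x,y)\le0\}.
\]
With this one extra polynomial inequality, and no new variables, the method takes
$O(\log(1/\eps))$ iterations for generic data.
\end{exm}

\section{Conclusions and discussions}\label{sc:con}

For a generic SBPP with $r\ge1$, the Jacobian equation turns a polynomial
iteration count into a logarithmic one exactly when strict complementarity holds
at $y^*$. Restoring the signs of the multipliers extends this to one weakly active
constraint. With two, strict local minimizers that are not global can approach the
solution, and local optimality conditions cannot remove them.

\subsection{Comparison with the cluster problem}

The count in Lemma~\ref{lem:escape} is analogous to the cluster problem for branch
and bound \cite{DK,WSB}. There, first order bounds force many boxes near a
quadratic minimum, while second order bounds need only boundedly many at each
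scale. Proposition~\ref{prop:loc} and Theorem~\ref{thm:main} identify the regime in
which the cuts $H(w,z)\ge0$ operate. Since Theorem~\ref{thm:main}(iii) covers all
grids, optimizing the positions of the grid points, as in \cite{TJK}, cannot
improve the powers in Table~\ref{tab}.

\subsection{Comparison with earlier genericity results}

Generic bilevel programs were described by Jongen and Shikhman \cite{JS} for
$n=1$, and by Dorsch, Jongen and Shikhman \cite{DJS} for one unconstrained lower
level variable. Ke, Yao, Ye and Zhang \cite{KYYZ} proved generic partial calmness
for $n=1$. Case~I of Proposition~\ref{prop:gen} is in the spirit of the generic
reduction theory for semi-infinite programs \cite{JZ}. Generic linear
perturbations are known to produce an active manifold and quadratic growth in
semialgebraic optimization \cite{BDL,DIL}, and our use of $T$ and $\rho$ follows
that idea. The perturbation $f+t\pi$ in Proposition~\ref{prop:loc} adapts
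Molodtsov's device of perturbing the lower level objective by a multiple of the
upper level one (cf.~\cite{LM}). These works do not address iteration counts.

\subsection{Remaining questions}

When $R>r$ in Theorem~\ref{thm:main}(iii), we have determined the order of
$E_\Omega$, but only that the exponent of $N_\Omega$ lies between $r/4$ and $R/4$.
For this reason, the iteration exponents for $\Omega_1$ and $\Omega_2$ are shown to
be sharp only for $p\ge n-1$. The logarithmic estimates are proved as upper bounds
only. We do not know whether the degree $n+3$ can be lowered. Finally, our lower
bounds concern constant grid points. They do not cover cuts whose point $z$ moves
with $(x,y)$, such as those in \cite{NWYZ,SK}.

\end{document}
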